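\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{A Single Potential for the Convergence Rate of\\ Asynchronous Adaptive Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhuang et al.\ (2021) that the adaptive optimizer ACProp converges at rate $O(1/\sqrt T)$ on bounded, smooth, stochastic non-convex problems. The proof follows one quantity: the gap between the objective and its \emph{upper} bound, divided by the learning rate. Decay of the learning rate moves this quantity in the direction that the proof needs, so the summation by parts in earlier proofs disappears and two one-step estimates suffice. The printed theorem has two slips, an inverted learning rate and a missing expectation, and we show that both must be corrected. We prove the corrected bound with the same constants and under a weaker condition on the learning rate. The same two estimates show that, almost surely, it also holds without the expectation from some time on.
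\end{abstract}

\section{Introduction}
Adaptive optimizers such as Adam \cite{adam} rescale each coordinate of a stochastic gradient by a statistic of the gradients observed so far. In \emph{asynchronous} optimizers, such as AdaShift \cite{adashift} and ACProp \cite{acprop}, this statistic leaves out the current gradient. The main theorem of Zhuang et al.\ \cite[Thm.~4.1]{acprop} bounds the average squared gradient norm of ACProp under the learning rate $\alpha_t=\alpha_0t^{-\eta}$. For $\eta=1/2$ the bound is $O(1/\sqrt T)$, with no logarithmic factor.

Proofs of such bounds begin with the descent inequality and differ in how they add it up over time (Table~\ref{tab}). \textit{(a) Plain telescoping.} Adding the inequalities as they stand \cite{gl} leaves the sum $\sum_t\alpha_t^2$. This costs a factor $\log T$ at $\eta=1/2$, so it does not give the theorem. \textit{(b) Summation by parts.} Dividing by $\alpha_t$ first avoids the logarithm, but the function values no longer cancel. They are regrouped by parts and bounded, and a second telescoping sum collects the differences $1/\alpha_t-1/\alpha_{t-1}$. This is the method of \cite{acprop} and of the earlier work of Wang, Ma, Goldfarb and Liu \cite{wmgl}, whose proof is the simplest one we know of.

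\begin{table}[h]
\centering
\caption{Ways to add up the descent inequality}
\label{tab}
\begin{tabular}{l|l|l}
\hline
 & Treatment of the function values & Rate at $\eta=1/2$\\ \hline
Plain telescoping \cite{gl} & cancel directly & $\log T/\sqrt T$\\
Summation by parts \cite{wmgl,acprop} & regrouped, bounded, summed again & $1/\sqrt T$\\
Gap to the upper bound (this paper) & cancel directly & $1/\sqrt T$\\ \hline
\end{tabular}
\end{table}

We obtain the conclusion of (b) with the single telescoping sum of (a), by measuring the objective from above. The paper makes three points.
\begin{itemize}
\item \textbf{Statement\ \ } The inequality printed in \cite{acprop} is false as written. One example shows the two corrections it needs (Lemma~\ref{lem:counter}).
\item \textbf{Proof\ \ } We prove the corrected theorem in three displays, with no auxiliary lemma beyond the descent inequality (Theorem~\ref{thm:main} and Appendix~\ref{app:main}).
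\item \textbf{Single runs\ \ } As a supplement, we show that on almost every run the corrected bound eventually holds without the expectation (Theorem~\ref{thm:as}).
\end{itemize}

\section{Overview of the setting}
\subsection{Notations}
\begin{itemize}
\item $x_t\in\mathbb R^d$ is the iterate, $\nabla_t=\nabla f(x_t)$ is the true gradient, and $g_t$ is its stochastic estimate.
\item $\E_t$ is expectation conditional on the \emph{past}, meaning $x_1,g_1,\dots,g_{t-1}$.
\item $\alpha_t=\alpha_0t^{-\eta}$ is the learning rate at step $t\ge1$.
\item $\|\cdot\|$ is the Euclidean norm, and $A\preceq B$ means that $B-A$ is positive semidefinite.
\end{itemize}

\subsection{Algorithms and assumptions}
As in \cite[App.~B]{acprop}, the problem is unconstrained and the update is
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\alpha_tA_tg_t .
\end{equation}
We use the assumptions of that paper.
\begin{itemize}
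\item[\textbf{A1}] $f^*\le f\le M_f$, and $\nabla f$ is $L$-Lipschitz with $L>0$. We write $\Delta=M_f-f^*$.
\item[\textbf{A2}] $\E_tg_t=\nabla_t$, $\ \E_t\|g_t-\nabla_t\|^2\le\sigma^2$, and $\|g_t\|\le M_g$.
\item[\textbf{A3}] $A_t$ is symmetric and determined by the past, and $C_lI\preceq A_t\preceq C_uI$ for constants $0<C_l\le C_u$.
\end{itemize}
The only consequence of smoothness that we need is the descent inequality
\begin{equation}\label{eq:descent}
f(x-u)-f(x)+\langle\nabla f(x),u\rangle=\int_0^1\langle\nabla f(x)-\nabla f(x-\tau u),u\rangle\,d\tau\le\frac L2\|u\|^2 .
\end{equation}

\textbf{ACProp\ \ } Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$, and start from $m_0=s_0=0$. With coordinatewise operations, ACProp sets
\[
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad s_t=\beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2,\qquad A_t=\operatorname{diag}\frac1{\sqrt{s_{t-1}}+\epsilon}.
\]
By convexity, the coordinates of $m_t$ lie in $[-M_g,M_g]$ and those of $s_t$ lie in $[0,4M_g^2]$. So A3 holds with $C_l=1/(2M_g+\epsilon)$ and $C_u=1/\epsilon$, for all $\beta_1,\beta_2$. If $\epsilon$ is placed under the root, as in \cite[Algorithm~2]{acprop}, take $C_l=(4M_g^2+\epsilon)^{-1/2}$ and $C_u=\epsilon^{-1/2}$.

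\textbf{AdaShift\ \ } With delay one, AdaShift has $g_t^2$ in place of $(g_t-m_t)^2$, and A3 holds for the same reason.

\section{Analysis of the printed statement}
For $\alpha_0\le C_l/(LC_u^2)$ and $\eta\in[1/2,1)$, Theorem~4.1 of \cite{acprop} asserts that
\begin{equation}\label{eq:printed}
\frac1T\sum_{t=1}^T\|\nabla_t\|^2\le\frac2{C_l}\Big[\Delta\,\alpha_0T^{\eta-1}+\frac{LC_u^2\sigma^2\alpha_0}{2(1-\eta)}T^{-\eta}\Big].
\end{equation}

\begin{lemma}\label{lem:counter}
There is a one-dimensional problem satisfying A1--A3 on which ACProp with $\eta=1/2$ behaves as follows.
\begin{itemize}
\item[(a)] For each $T$, if $\alpha_0$ is small enough, \eqref{eq:printed} fails on every run, and hence also in expectation.
\item[(b)] For each $T$ and $\alpha_0$, the left side of \eqref{eq:printed} equals $1$ with positive probability. So no deterministic bound that tends to zero can hold with probability one for every $T$.
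\end{itemize}
\end{lemma}

Appendix~\ref{app:counter} gives the example. Both defects are slips of transcription. The proof in \cite{acprop} reaches the term $\Delta/\alpha_T$ and then writes it as $\Delta\alpha_0T^\eta$ instead of $\Delta T^\eta/\alpha_0$. It also takes expectations but omits them on the left side. With these two points repaired, what it establishes is \eqref{eq:main} below.

\section{Analysis of the convergence rate}
\begin{theorem}[Theorem~4.1 of \cite{acprop}, corrected]\label{thm:main}
Assume A1--A3, and let $0<\alpha_0\le1/(LC_u)$ and $\eta\in[0,1)$. Then for every $T\ge1$ the iterates \eqref{eq:update}, and in particular those of ACProp, satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le R_T:=\frac2{C_l}\Big[\frac{M_f-f^*}{\alpha_0}\,T^{\eta-1}+\frac{LC_u^2\sigma^2\alpha_0}{2(1-\eta)}\,T^{-\eta}\Big].
\end{equation}
\end{theorem}

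The complete proof is in Appendix~\ref{app:main}. Taking $\eta=1/2$ gives the rate $O(1/\sqrt T)$. Since $C_l/(LC_u^2)\le1/(LC_u)$, every schedule allowed in \cite{acprop} is covered. When $\alpha_0\ge1$, \eqref{eq:main} also implies the printed bound \eqref{eq:printed} in expectation.

\textbf{Choice of potential\ \ } The customary quantity is $(f-f^*)/\alpha_t$, which one wants to \emph{decrease}. A smaller learning rate inflates it, and this error has to be tracked and summed. We use
\[
\Phi_t=\frac{M_f-f(x_{t+1})}{\alpha_t},
\]
which one wants to \emph{increase}. A smaller learning rate inflates it too, but now that helps, and the term can be dropped. Each step raises $\Phi_t$ on average by at least $\frac{C_l}2\|\nabla_t\|^2$ minus a noise term, while $\Phi_T$ cannot exceed $\Delta/\alpha_T$.

\textbf{Comparison with earlier proofs\ \ } We keep the descent inequality and the bias--variance identity, both of which are standard. We remove the regrouping by parts, its boundary terms, and the second telescoping sum, which appear in both \cite{wmgl} and \cite{acprop}. As in \cite{wmgl}, the sum $\sum_tt^{-\eta}$ needs only an integral bound, so the zeta-function expansion of \cite{acprop} is not used either.

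\medskip
Lemma~\ref{lem:counter}(b) rules out a bound without expectation that holds at all times. Such a bound does hold at all late times.

\begin{theorem}[Single runs]\label{thm:as}
In the setting of Theorem~\ref{thm:main}, let $\eta\in[1/2,1)$. Almost surely there is a finite random $T_0$ such that $\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le R_T$ for all $T\ge T_0$.
\end{theorem}

This supplement is proved in Appendix~\ref{app:as}. Theorem~\ref{thm:main} does not depend on it.

\section{Related Works}
The one-step estimate goes back to Ghadimi and Lan \cite{gl} for SGD. The closest earlier work is \cite[Lemma~2.1 and Thm.~2.3]{wmgl}, which treats preconditioners satisfying A3 with $\alpha_0=C_l/(LC_u^2)$ and $\eta\in(1/2,1)$. Its leading term agrees with that of \eqref{eq:main}. For SGD on a bounded objective, Wang, Magn\'usson and Johansson \cite[Thm.~3.5]{wmj} remove the logarithm for a non-uniformly sampled iterate. Almost sure rates arbitrarily close to $1/\sqrt T$ for SGD are given in \cite{sgd}.

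Dividing by the learning rate and then using boundedness is the device behind Zinkevich's regret bound \cite{zink}, and our potential carries out that bookkeeping one step at a time. Bansal and Gupta \cite{bg} survey potential proofs for first-order methods. Wang and Johansson \cite[Sec.~4]{wj} use a potential containing $(f-f^*)/\alpha_t$, and their recursion carries an error proportional to $1/\alpha_t-1/\alpha_{t-1}$. Our contribution is to anchor the potential at $M_f$, where this error has the harmless sign. We have not seen the theorem proved in this way, although so elementary a shift may be folklore in other settings.

\section{Conclusion}
Once its two slips are corrected, the convergence theorem for ACProp follows from one telescoping sum of the potential $(M_f-f)/\alpha_t$. The argument keeps the original constants, allows larger learning rates, and applies to every bounded, uniformly positive definite preconditioner that is determined by the past.

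\begin{thebibliography}{99}
\bibitem{adam} D.~Kingma and J.~Ba. Adam: A method for stochastic optimization. ICLR, 2015.
\bibitem{adashift} Z.~Zhou, Q.~Zhang, G.~Lu, H.~Wang, W.~Zhang and Y.~Yu. AdaShift: Decorrelation and convergence of adaptive learning rate methods. arXiv:1810.00143.
\bibitem{acprop} J.~Zhuang, Y.~Ding, T.~Tang, N.~Dvornek, S.~Tatikonda and J.~S.~Duncan. Momentum centering and asynchronous update for adaptive gradient methods. NeurIPS, 2021. arXiv:2110.05454.
\bibitem{gl} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.} 23(4):2341--2368, 2013.
\bibitem{wmgl} X.~Wang, S.~Ma, D.~Goldfarb and W.~Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. \emph{SIAM J. Optim.} 27(2), 2017. Numbering as in arXiv:1607.01231.
\bibitem{wmj} X.~Wang, S.~Magn\'usson and M.~Johansson. On the convergence of step decay step-size for stochastic optimization. arXiv:2102.09393.
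\bibitem{sgd} O.~Sebbouh, R.~M.~Gower and A.~Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. arXiv:2006.07867.
\bibitem{zink} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\bibitem{bg} N.~Bansal and A.~Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581.
\bibitem{wj} X.~Wang and M.~Johansson. Bandwidth-based step-sizes for non-convex stochastic optimization. arXiv:2106.02888.
\bibitem{williams} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.
\end{thebibliography}

\appendix
\section{Analysis of the printed statement}\label{app:counter}
\begin{proof}[Proof of Lemma~\ref{lem:counter}]
Take $f(x)=\sin x$, $x_1=0$ and $\epsilon=1$. Let $g_t=\xi_t\cos x_t$, where the $\xi_t$ are independent and uniform on $\{0,2\}$. Then A1--A3 hold with $L=\sigma=C_u=1$, $\Delta=M_g=2$ and $C_l=1/5$. Every $\alpha_0\le1/5$ is allowed in \cite{acprop}, and the right side of \eqref{eq:printed} is $30\alpha_0/\sqrt T$.

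(a) Each step has length at most $2\alpha_0$, so $\cos^2x_t\ge1-x_t^2\ge1-4\alpha_0^2T^2$ for $t\le T$. As $\alpha_0\to0$, the left side of \eqref{eq:printed} tends to $1$ uniformly over runs, while the right side tends to $0$.

(b) With probability $2^{-T}$ we have $\xi_1=\dots=\xi_T=0$. Then $x_t=0$ and $\nabla_t=1$ for all $t\le T$.
\end{proof}

\section{Convergence analysis for the stochastic non-convex case}
\subsection{The bound in expectation}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $c=LC_u^2\sigma^2/2$, $\Phi_0=0$, and $\Phi_t=(M_f-f(x_{t+1}))/\alpha_t$ for $t\ge1$. Since $f\le M_f$ and the learning rate does not increase, $\Phi_{t-1}\le(M_f-f(x_t))/\alpha_t$ for all $t\ge1$. This and \eqref{eq:descent} give
\begin{equation}\label{eq:one}
\Phi_t-\Phi_{t-1}\ \ge\ \frac{f(x_t)-f(x_{t+1})}{\alpha_t}\ \ge\ \langle\nabla_t,A_tg_t\rangle-\frac{L\alpha_t}2\|A_tg_t\|^2\ =:\ X_t .
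\end{equation}
Given the past, $A_tg_t$ is a bounded vector with mean $A_t\nabla_t$ and variance at most $C_u^2\sigma^2$. Hence
\begin{equation}\label{eq:two}
\E_tX_t\ \ge\ \Big\langle\nabla_t,\Big(A_t-\frac{L\alpha_t}2A_t^2\Big)\nabla_t\Big\rangle-c\alpha_t\ \ge\ \frac{C_l}2\|\nabla_t\|^2-c\alpha_t ,
\end{equation}
because each eigenvalue $a$ of $A_t$ has $a\ge C_l$ and $L\alpha_ta\le1$. Take expectations and sum over $t\le T$. Using $f\ge f^*$ and $\sum_{t\le T}t^{-\eta}\le\int_0^T\tau^{-\eta}\,d\tau$, we get
\begin{equation}\label{eq:three}
\frac{C_l}2\sum_{t=1}^T\E\|\nabla_t\|^2\ \le\ \E\Phi_T+c\sum_{t=1}^T\alpha_t\ \le\ \frac{\Delta T^\eta}{\alpha_0}+\frac{c\,\alpha_0T^{1-\eta}}{1-\eta}.
\end{equation}
Dividing by $C_lT/2$ gives \eqref{eq:main}.
\end{proof}

\subsection{The bound on single runs}\label{app:as}
We use the strong law for martingales \cite[\S\S12.13--12.14]{williams}. Let $N_T$ be a square-integrable martingale with $N_0=0$, and let $V_T=\sum_{t\le T}\E_t(N_t-N_{t-1})^2$. Then, almost surely, $N_T$ has a finite limit on $\{V_\infty<\infty\}$, and $N_T/V_T\to0$ on $\{V_\infty=\infty\}$.

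\begin{proof}[Proof of Theorem~\ref{thm:as}]
If $\Delta=0$, then $f$ is constant and the claim is trivial, so assume $\Delta>0$. Let $S_T=\sum_{t\le T}\|\nabla_t\|^2$. Let $B_T=C_lTR_T/2$ be the right side of \eqref{eq:three}, so that $B_T\ge\Delta\sqrt T/\alpha_0$. Below, $O(\cdot)$ refers to $T\to\infty$, and its constant may depend on the run.

Consider the martingale $N_T=\sum_{t\le T}(\E_tX_t-X_t)$. We have $|X_t|\le C_uM_g\|\nabla_t\|+L\alpha_tC_u^2M_g^2/2$ and $\alpha_t^2\le\alpha_0^2/t$. So for some constant $K>0$,
\[
V_T\le\sum_{t\le T}\E_tX_t^2\le K(S_T+1+\log T).
\]
In both cases of the strong law it follows that, almost surely, $N_T\le\frac18C_lS_T+O(\log T)$.

Since $\alpha_t\to0$, we have $L\alpha_tC_u\le1/4$ for all but finitely many $t$. For these $t$, the first inequality in \eqref{eq:two} gives $\E_tX_t\ge\frac78C_l\|\nabla_t\|^2-c\alpha_t$. Also, \eqref{eq:one} gives $\sum_{t\le T}X_t\le\Phi_T\le\Delta/\alpha_T$ on every run. Therefore
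\[
\tfrac78C_lS_T\ \le\ \sum_{t\le T}X_t+N_T+c\sum_{t\le T}\alpha_t+O(1)\ \le\ B_T+\tfrac18C_lS_T+O(\log T).
\]
Thus $\frac12C_lS_T\le\frac23B_T+O(\log T)$. This is at most $B_T$ for all large $T$, which says that $S_T/T\le R_T$.
\end{proof}

\end{document}
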